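# Non-Convex Training on Once-Shuffled Data: Tight Data-Access Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-expansion methods avoid random access to storage: they shuffle the data once and then repeatedly read prefixes of it. We determine what this restriction costs for smooth non-convex objectives. Let $N$ be the number of examples, $M$ the number that fit in memory, and $T=L\Delta/\epsilon^2$ the iteration bound of gradient descent. For $M$ up to a constant fraction of $N$, finding an $\epsilon$-stationary point takes

$$\tilde\Theta\Big(N+\min\big\{T^2,\ NT/\sqrt M\big\}\Big)$$

data accesses, whereas $O(N+\sqrt N\,T)$ suffice with random access. The $T^2$ term is attained by a new method that cycles through prefixes of doubling size. The lower bound holds in polynomial dimension for every randomized algorithm that makes polynomially many local evaluations of individual losses. In particular, with constant memory and $T\ge N$, no method improves on full gradient descent by more than logarithmic factors.

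## 1 Introduction

Methods for minimizing an average of $N$ smooth non-convex losses differ in how they read the data. Gradient descent scans the entire dataset at each step and reaches an $\epsilon$-stationary point after $O(NT)$ data accesses. Here $T=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ is the initial gap. Variance-reduced stochastic methods need only $O(N+\sqrt N\,T)$ accesses, but they draw examples from random locations, which is slow on a disk.

A common compromise is to shuffle once and read sequentially from then on. Batch-Expansion Training (BET), introduced by Dereziński, Mahajan, Keerthi, Vishwanathan and Weimer [1], is built on this idea. It runs a batch optimizer on growing prefixes of one random permutation. For strongly convex linear prediction, its dependence on $\epsilon$ matches that of stochastic gradient descent (SGD) up to logarithmic factors. Its authors left the non-convex case open. The underlying question is how far a single shuffle can replace resampling.

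We answer this question for all algorithms that read the data in this way. With constant memory, and ignoring logarithms, there are three regimes:

| Regime | Gradient descent | Random access | Once-shuffled data (tight) |
|---|---|---|---|
| $T\le\sqrt N$ | $NT$ | $N$ | $N$ |
| $\sqrt N\le T\le N$ | $NT$ | $\sqrt N\,T$ | $T^2$ |
| $T\ge N$ | $NT$ | $\sqrt N\,T$ | $NT$ |

Thus a shuffle is as good as resampling in a short run and gives no benefit in a long one.

The upper bound rests on the observation that frequent gradient corrections need few samples in total, so their samples can be placed at the front of the file. For the lower bound, we build an objective that is fixed before the shuffle but learns the storage order from the iterates. To make progress, the algorithm must record in its iterate which examples it has used. The objective then places the next useful direction in examples that are far away in the file.

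## 2 Related Work

Growing sample sizes were analyzed for convex problems in [1, 2, 3]. Shamir [4] showed that a single shuffle can support variance reduction for least squares. Jin et al. [5] showed how to reuse samples across convex subproblems that are solved to high accuracy.

For non-convex finite sums with random access, the optimal number of gradient evaluations is $\Theta(N+\sqrt N\,T)$ [6, 7, 8]. For once-shuffled data, the best guarantee we know without an additional assumption on the gradient noise is $O(NT)$, attained by gradient descent and by shuffled variance reduction [9]. Rates that depend on a noise parameter are given in [10, 11]. The lower bounds of [12, 13] concern the SGD iteration, and a recent account [14, §3.6] notes the absence of lower bounds specific to shuffled variance reduction. The communication lower bounds of [15] let the adversary choose the partition of the data. Our adversary does not know the partition.

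Our algorithm combines recursive gradient estimates [6, 16] with the nested and dyadic schemes of [17, 18]. What is new is the placement of the samples in the file.

Our lower bound borrows hidden directions and clipping from [19], direct sums from [6], and exponential weights from [20]. Identifying examples through their private noise is the idea behind fingerprinting attacks [21]. Objectives that encode the sample in the iterates appear in [22, 23], where they give generalization lower bounds for full-batch methods on non-smooth convex losses. Here the losses are smooth, the goal is the training objective, and the algorithm may query each loss separately.

## 3 Training on Expanding Prefixes

We minimize $\hat f=\frac1N\sum_{i=1}^N f_i$ over a Euclidean space, where $N\ge2$. We make the standard assumptions

$$\frac1N\sum_{i=1}^N\|\nabla f_i(w)-\nabla f_i(w')\|^2\le L^2\|w-w'\|^2,\qquad \hat f(0)-\inf\hat f\le\Delta,\tag{1}$$

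and take $T=L\Delta/\epsilon^2\ge2$. The goal is to return $w$ with $\|\nabla\hat f(w)\|\le\epsilon$, with probability at least $2/3$.

### 3.1 Sequential access

The examples are stored in a uniformly random order $\pi$, which never changes. A *sequential algorithm* may read the next example into memory, rewind to the start of the file, or discard an example. Memory holds at most $M\ge1$ examples. Each read is one *data access*, and all other operations are free.

The algorithm may *evaluate* any example in memory at any point $w$, and may store and process the answers without restriction. Our algorithms use only $\nabla f_i(w)$. In the lower bound, an evaluation returns the germ of $f_i$ at $w$, which includes every derivative that exists there, and the algorithm is also told $\pi$.

The model covers cyclic passes, shuffle buffers, and BET with any schedule and any derivative-based inner optimizer.

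### 3.2 Independent samples from a prefix

We use a standard coupling. Draw $j_1,j_2,\dots$ independently and uniformly from $[N]$. Number their distinct values in order of first appearance, and let $p_r$ be the number given to $j_r$. Then $p_r\le r$.

Moreover, the examples $\pi(p_1),\pi(p_2),\dots$ are independent and uniform. Indeed, this sequence has the same pattern of equalities as $(j_r)$, and given the pattern, both sequences are uniform among those with that pattern. So the first $r$ independent samples can all be found in the first $r$ positions of the file.

### 3.3 Exponentially increasing prefixes

Let $l(t)$ be the exponent of the largest power of two dividing $t$, with $l(0)=\infty$.

**Algorithm 1: Nested prefix descent**

1. Set $\epsilon'=\epsilon/11$, $\alpha=\epsilon'/L$, $S=\lceil121T\rceil$, $m=\max\{0,\lceil\log_2(N/S)\rceil\}$ and $w_0=0$.
2. Give each $t<S$ with $l(t)<m$ its own list $B_t$ of $m4^{l(t)}$ consecutive entries of $p_1,p_2,\dots$, serving smaller values of $l(t)$ first.
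3. For $t=0,\dots,S-1$:
   - If $l(t)\ge m$, compute $v_t=\nabla\hat f(w_t)$ by a full pass.
   - Otherwise put $t'=t-2^{l(t)}$, read the shortest prefix containing $B_t$, and compute
   $$v_t=v_{t'}+\frac1{|B_t|}\sum_{p\in B_t}\big(\nabla f_{\pi(p)}(w_t)-\nabla f_{\pi(p)}(w_{t'})\big).$$
   - Set $w_{t+1}=w_t-\alpha v_t/\|v_t\|$, with no move if $v_t=0$.
4. Return $w_t$ for a uniformly random $t<S$.

The algorithm holds one example at a time. It reads a prefix of length about $2^lT$, up to a logarithm, about once every $2^l$ steps.

### 3.4 Using memory

A larger memory lets us run SPIDER [6] directly. During a full pass we compute the exact gradient and keep $M-1$ independently sampled examples. We then take $M$ normalized steps of length $\alpha=\epsilon'/(L\sqrt M)$. After each step but the last, we add the gradient difference of the next stored example to the estimate. We repeat this until $\lceil121T\sqrt M\rceil$ steps have been taken, and return a random iterate.

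## 4 Complexity Analysis

**Theorem 4.1.** *Under (1), a sequential algorithm finds an $\epsilon$-stationary point with probability at least $2/3$ using*
$$O\Big(N+\min\big\{T^2\log^2N,\ NT/\sqrt M\big\}\Big)$$
*data accesses.*

**Proof.** By (1), $\hat f$ is $L$-smooth. With $e_t=v_t-\nabla\hat f(w_t)$, a normalized step gives
$$\hat f(w_{t+1})\le\hat f(w_t)-\alpha\|\nabla\hat f(w_t)\|+2\alpha\|e_t\|+L\alpha^2/2.$$
Both methods have $\alpha\le\epsilon'/L$ and take at least $\Delta/(\alpha\epsilon')$ steps. If $\mathbb E\|e_t\|^2\le\epsilon'^2$ for all $t$, the output therefore has expected gradient norm at most $3.5\epsilon'<\epsilon/3$, and Markov's inequality applies.

In Algorithm 1 the samples are independent by Section 3.2. Hence $e_t$ is a sum of at most $m$ martingale differences, each with second moment at most $(2^l\epsilon')^2/(m4^l)=\epsilon'^2/m$.

For each $l<m$, at most $S/2^l$ steps have $l(t)=l$. The lists with $l(t)\le l$ thus lie in the first $2^{l+1}Sm$ positions, and each $l$ costs at most $2S^2m$ accesses. The full passes cost at most $N(1+S/2^m)\le N+S^2$. The total is at most $N+(2m^2+1)S^2$.

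In Section 3.4, $e_t$ is a sum of fewer than $M$ martingale differences with second moments at most $\epsilon'^2/M$. That method makes $O(1+T/\sqrt M)$ passes. ∎

Our main result shows that this bound is optimal up to logarithms.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Consider a randomized sequential algorithm with memory $M\le cN$ that makes at most $Q$ evaluations, and let $\ell=\log(NTQ)$.*

*(a) If it succeeds with probability at least $2/3$ on every dataset satisfying (1), then its worst-case number of data accesses is at least*
$$c\left(N+\min\Big\{\frac{T^2}{\ell^2},\ \frac{NT}{\ell\sqrt M}\Big\}\right).$$

*(b) Suppose $T\ge N\ell/c$ and the algorithm makes at most $cNT/(M\ell)$ accesses. Then there is a dataset satisfying (1), with every $f_i$ individually $L$-smooth, on which it fails with probability at least $0.99$ for every storage order.*

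*In both cases, dimension $(NTQ)^{O(1)}$ suffices.*

Part (b) shows that, in long runs with constant memory, even an order chosen with full knowledge of the losses does not help.

We first describe a game in which every long play crosses every balanced partition of the examples many times. We then realize the game by smooth losses.

### 4.1 A game that crosses every partition

Consider a group of $n\ge2$ examples, identified with $[n]$. A coloring $s\in\{\pm1\}^n$ is *balanced* if each color occurs at least $n/3$ times.

A *state* is a triple $\omega=(\Pi,z,r)\in\mathbb R^{n\times n}\times\mathbb R^n\times\mathbb R^n$, of total dimension $q=n^2+2n$. It records the transitions made so far, the last example used, and the usage counts. The initial state and the result of using example $i$ are
$$\omega_0=(0,\mathbf e_1,0),\qquad \omega\cdot i=(\Pi+z\mathbf e_i^\top,\ \mathbf e_i,\ r+\mathbf e_i).$$
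Write $|\cdot|$ for the sum of the entries of a nonnegative array, and put
$$\operatorname{cut}_s(\Pi)=\sum_{i',i:\,s_{i'}\ne s_i}\Pi_{i'i},\qquad \Psi(\Pi)=\sum_{s\text{ balanced}}2^{-\operatorname{cut}_s(\Pi)}.$$
Let $J=16n$. For $0\le j\le J$, the set $\mathcal X_j$ of states of *level* $j$ consists of the nonnegative triples with
$$|\Pi|=|r|=j,\qquad |z|=1,\qquad \max_ir_i\le321,\qquad \Psi(\Pi)\le2^n(11/12)^j.$$
These sets are convex and compact, and $\omega_0\in\mathcal X_0$.

**Lemma 1.** *For $j<J$ and $\omega\in\mathcal X_j$, there is a set $H(\omega)$ of at least $n/8$ examples such that $\omega\cdot i\in\mathcal X_{j+1}$ for all $i\in H(\omega)$. Every state in $\mathcal X_J$ has $\operatorname{cut}_s(\Pi)\ge n$ for every balanced $s$.*

**Proof.** Using $i$ increases $\operatorname{cut}_s$ by $d_s(i)=\sum_{i':s_{i'}\ne s_i}z_{i'}\in[0,1]$. For balanced $s$, the average of $d_s(i)$ over $i$ is at least $1/3$.

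Let $\bar d(i)$ be the mean of $d_s(i)$ when balanced colorings have weights proportional to $2^{-\operatorname{cut}_s(\Pi)}$. Then $\bar d(i)\ge1/6$ for at least $n/5$ examples. Remove those with $r_i>320$, of which there are at most $n/20$, and call the rest $H(\omega)$. Since $2^{-d}\le1-d/2$ on $[0,1]$, using any of them multiplies $\Psi$ by at most $11/12$.

Finally, at level $J$ we have $2^{-\operatorname{cut}_s(\Pi)}\le2^n(11/12)^{16n}\le2^{-n}$. ∎

### 4.2 From the game to a dataset

Fix $V$ disjoint groups of $n$ examples, with $N/2\le nV\le N$, and a number $E$ of *stages*. There is one copy of the game for each stage and group. Let $h=1/(2qJ)$. As examples are evaluated, states are *marked* by the following rules.

- The initial states of stage 1 are marked at the outset.
- A stage becomes *complete* when more than $V/2$ of its games have a marked state of level $J$. The initial states of the next stage are then marked.
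- Suppose example $i$ is evaluated. In any game of its group, take a convex combination of states $\omega\cdot i$, where each $\omega$ is a previously marked state of level $j<J$ with $i\in H(\omega)$. States of $\mathcal X_{j+1}$ within sup-norm distance $h$ of such a combination may be marked.

A sequence of evaluated examples is *winning* if some marking completes stage $E$.

**Lemma 2.** *Consider any algorithm, sequential or not, that is given $\pi$ and makes at most $Q$ evaluations. There is a dataset in dimension $(NEQ)^{O(1)}$ that satisfies (1) with*
$$L_0=O(\sqrt V),\qquad \Delta_0=O\big(En\log(NEQ)\big),$$
*and has the following property. For every $\pi$, with probability at least $0.99$, either the sequence of evaluated examples is winning or the output has $\|\nabla\hat f\|>\epsilon_0:=10^{-3}$. If $V=1$, each loss is $L_0$-smooth.*

The proof is in Appendix A.

### 4.3 Proof of Theorem 4.2

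**Phases.** Color an example $+1$ if it occupies one of the first $\lfloor N/2\rfloor$ positions, and $-1$ otherwise. A *phase* is a maximal time interval during which the color of the most recently read example is constant.

A positive phase can end only after the whole first half has been read. So a run with $R$ phases makes at least $\lfloor R/2\rfloor\lfloor N/2\rfloor$ accesses. In any phase, at most $M$ distinct examples of the opposite color are evaluated, because they must have been in memory when the phase began.

**Cost of a stage.** Suppose the run is winning and at least $3V/4$ groups have balanced colorings. Fix a stage. Consider the evaluations after its initial states are marked, up to the one that completes it. Number the phases spanned by these evaluations $1,\dots,t^*$, and let $\varsigma_t$ be the color of phase $t$.

Let $\mathcal B_g$ be the set of examples of group $g$ that are evaluated in this period during a phase of the opposite color. These sets have total size at most $t^*M$. For the game of group $g$, with coloring $s$, define the linear function
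$$I_t(\omega)=\operatorname{cut}_s(\Pi)+\sum_{i:s_i\ne\varsigma_t}z_i-2\sum_{i\in\mathcal B_g}r_i.$$
We claim that during phase $t$, every marked state of level $j$ satisfies
$$I_t(\omega)\le t+j/J.\tag{2}$$

This holds for $\omega_0$, and a change of phase increases $I_t$ by at most one. Suppose $i$ is evaluated in phase $t$.

- If $s_i=\varsigma_t$, passing from $\omega$ to $\omega\cdot i$ transfers the second term of $I_t$ to the first, and the third does not increase.
- If $s_i\ne\varsigma_t$, the first two terms grow by at most one each, and the third falls by two.

In both cases $I_t(\omega\cdot i)\le I_t(\omega)$. Convex combinations preserve the bound, and an error of $h$ per coordinate adds at most $2qh=1/J$. This proves (2).

At least $V/4$ balanced groups reach level $J$. For each of them, Lemma 1 and (2) give $n\le t^*+1+642\,\#\mathcal B_g$. Averaging over these groups,
$$t^*\ge\frac{n-1}{1+2568M/V}.$$
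Consecutive stages share at most one phase. Hence, if $n\ge n_0(1+M/V)$ for a large constant $n_0$, the run makes
$$\Omega\left(\frac{NEn}{1+M/V}\right)\tag{3}$$
data accesses.

**Choice of parameters.** Rescaling the values and the argument of the losses turns the dataset of Lemma 2 into one with parameters $L,\Delta,\epsilon$, provided $T\ge L_0\Delta_0/\epsilon_0^2$. We may therefore take $E=\lfloor T/(C\sqrt V\,n\ell)\rfloor$ for a large constant $C$, whenever this is at least one.

For (b), take $V=1$ and $n=N$. The group is balanced for every order. By (3), a winning run makes $\Omega(NT/(M\ell))$ accesses, and Lemma 2 gives the claim.

For (a), first suppose $T^2\ge C'N\ell^2$ for a large constant $C'$. Take
$$V=\big\lceil\max\{M,\ (CN\ell/T)^2\}\big\rceil,\qquad n=\lfloor N/V\rfloor.$$
Then $E\ge1$ and $n\ge2n_0$. By the hypergeometric tail bound and Markov's inequality, at least $3V/4$ groups are balanced with probability at least $0.99$. A successful algorithm therefore has a run to which (3) applies. That run makes $\Omega(NT/(\sqrt V\ell))$ accesses, which is the second term in (a).

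It remains to prove a bound of $\Omega(N)$, which also covers the case $T^2<C'N\ell^2$. In one dimension, let $f_i(w)=Lw^2/2$ for $i\ne1$ and $f_1(w)=Lw^2/2\pm2N\epsilon w$. Both datasets satisfy (1), and they have no common $\epsilon$-stationary point. With $N/10$ accesses, example 1 is reached with probability at most $0.1$. For one of the two signs, the success probability is then at most $0.55$. ∎

The argument counts only changes between the two halves of the data, so it also has a distributed consequence. Suppose two machines each hold a random half and $T^2\ge C'N\ell^2$. A communication round can be simulated by two phases, so the machines need $\Omega(\min\{T/\ell,\ T^2/(N\ell^2)\})$ rounds.

## 5 Conclusions

We determined the data-access complexity of smooth non-convex training on once-shuffled data, up to logarithmic factors. Revisiting prefixes of doubling size gives a polynomial speed-up over gradient descent when $T$ is polynomially smaller than $N$. In longer runs, memory for $M$ examples saves a factor of $\sqrt M$, and the shuffle saves nothing further.

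The hard losses are high-dimensional and are not linear models. Matching bounds for structured losses, for individually smooth losses in all regimes, and for reshuffling after every pass are not covered here.

## A Proof Details for Theorem 4.2

We prove Lemma 2. A state is represented by a vector $\mu+\sigma\xi$, where $\mu$ is common to all states of its level and $\xi$ identifies the state. The common part keeps the gradient large when different examples lead to different states. A sequence of layers then doubles $\sigma$ repeatedly, until a function with bounded smoothness can read the state.

Set
$$W=C_1NEQ,\quad K=\lceil C_2\log W\rceil,\quad \sigma_k=2^{k-K}W^6,\quad \gamma=W^{-C_3},\quad d=W^{C_4}.$$
The large absolute integers $C_2,C_3,C_4,C_1$ are chosen in that order.

### A.1 Construction

**Nodes.** Consider the $q+1$ grids of cubes of side $h$ in $\mathbb R^q$, shifted by $\frac{lh}{q+1}(1,\dots,1)$ for $l=0,\dots,q$. Each coordinate of a point is closer than $h/(2q+2)$ to the walls of at most one grid. So every point lies at least that deep inside some cube.

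Give each cube a product bump that equals one at that depth and is compactly supported in its interior. Normalizing gives a smooth partition of unity $(\psi_a)$ whose first two derivatives are $W^{O(1)}$. Every point has a neighborhood on which at most $q+1$ of these functions are nonzero.

For $1\le j\le J$, the *nodes* of level $j$ are the cubes that meet $\mathcal X_j$. Assign each node $a$ a state $\omega_a\in\mathcal X_j$ in its cube. Add $2W^{12}$ dummy nodes, with arbitrary states in $\mathcal X_j$ and $\psi_a=0$. There are at most $\exp(W^{O(1)})$ nodes.

**Atoms.** For each game, level $1\le j\le J$ and index $0\le k\le K$, introduce a block of $d$ coordinates, called a *layer*. In each layer, draw independent $\mathcal N(0,I/d)$ vectors $\mu$ and $\xi_a$, with one $\xi_a$ for each node of the level. The *atoms* of the layer are
$$X_a=\mu+\sigma_k\xi_a.$$
Write $X\lambda=\sum_a\lambda_aX_a$. The *cone* of the layer is $\{X\lambda:\lambda\ge0\}$. Primes refer to the next layer.

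Let $\mathcal E$ be the event that, in every layer, all inner products among $\mu$ and the $\xi_a$ are within $\gamma$ of those of an orthonormal family. Gaussian concentration gives $\Pr(\mathcal E)\ge0.99$ for large $C_4$. On $\mathcal E$,
$$\big|\langle X_a,X_b\rangle-1-\sigma_k^2\mathbf 1[a=b]\big|\le0.1.\tag{4}$$
Hence any two vectors in a cone have nonnegative inner product. For $\lambda\ge0$ and consecutive layers of one level,
$$|\lambda|^2\le1.2\min\{\|X\lambda\|^2,\|X'\lambda\|^2\},\qquad 0.8\|X\lambda\|^2\le\|X'\lambda\|^2\le5\|X\lambda\|^2.\tag{5}$$

**A smooth convex function.** For vectors $Z=(Z_a)$ and $\delta>0$, let
$$G_{Z,\delta}(x)=\max_{\lambda\ge0}\Big\{2\langle x,Z\lambda\rangle-\|Z\lambda\|^2-3|\lambda|^2-2\delta|\lambda|\Big\}.$$
The problem is strongly concave in $Z\lambda$. So $G$ has gradient $2Z\lambda$, for any maximizer $\lambda$, and this gradient is 2-Lipschitz. Optimality under scaling of $\lambda$ gives
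$$G=\|Z\lambda\|^2+3|\lambda|^2\le\|x\|^2.\tag{6}$$
In particular, $\sqrt G$ is 1-Lipschitz. A vector $\lambda\ge0$ is a maximizer exactly when
$$\langle x-Z\lambda,Z_a\rangle\le\vartheta:=\delta+3|\lambda|\quad\text{for all }a,\tag{7}$$
with equality on its support.

**Rewards.** Fix three smooth, nonnegative, nondecreasing functions:

- $\theta$ equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$.
- $\beta$ has slope 1 on $[-2,2]$ and slope 0 outside $[-3,3]$.
- $\phi(A)=100\sqrt{1+A}$ on $[0,A_*]$. It satisfies $\phi'(A)\le50/\sqrt{1+A}$ for all $A\ge0$ and is eventually constant. The absolute constant $A_*$ is fixed in Section A.4.

For an example $i$ in a group, let $P_i$ be the sum of the following terms over the $E$ games of that group.

1. *Amplification.* For consecutive layers $x,x'$ of one level, the term is
$$\big(1-\theta(2\cdot10^4B)\big)\phi(A),\qquad A=G_{(X,X'),1/4}(x,x'),\quad B=G_{X',1/32}(-x').$$

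2. *Move.* Let $x$ be the last layer of level $j$, and put
$$y_a=\big(\langle x,X_a\rangle/\sigma_K-W^{-2}\big)_+^2,\qquad p=\sum_ay_a.$$
For $j<J$, let $x'$ be the first layer of level $j+1$, and put
$$p_i=\sum_{a:\,i\in H(\omega_a)}y_a,\qquad \bar\omega_i=\frac1{p_i}\sum_{a:\,i\in H(\omega_a)}y_a\,(\omega_a\cdot i),\qquad Y(\omega)=\sum_b\psi_b(\omega)X'_b.$$
The term is $100\,\theta(64p_i)\,\beta(\langle x',Y(\bar\omega_i)\rangle)$, and is zero if $p_i=0$. Since $\bar\omega_i\in\mathcal X_{j+1}$, the weights in $Y(\bar\omega_i)$ sum to one.

3. *Start.* For the first layer $x'$ of a game in stage $e$, the term is
$$100\,\Theta_e\,\mathbf 1[i\in H(\omega_0)]\,\beta\big(\langle x',Y(\omega_0\cdot i)\rangle\big).$$
Here $\Theta_1=1$ and $\Theta_{e+1}=\theta\big(\frac4V\sum_g\theta(64p^{e,g})-1\big)$, where $p^{e,g}$ is the value of $p$ at level $J$ of the game with stage $e$ and group $g$.

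Set $P_i=0$ for examples outside the groups.

Let $\operatorname{cl}$ be a smooth radial map that is the identity on $\|w\|\le W^2$ and has norm at most $2W^2$, with $\|D\operatorname{cl}\|\le1$ and $\|D^2\operatorname{cl}\|=O(W^{-2})$. The losses are
$$f_i(w)=\tfrac12\|w\|^2-\frac N{nV}P_i(\mathbf x),\qquad \mathbf x=\sqrt V\operatorname{cl}(w).$$
Note that $\|\mathbf x\|\le W^3$.

### A.2 Smoothness and gap

Assume $\mathcal E$. All functions below have locally Lipschitz gradients, and the Hessian bounds hold almost everywhere.

An amplification term has value, gradient and Hessian $O(1)$. This follows from $\|\nabla G\|\le2\sqrt G$, $\|\nabla^2G\|\le2$, and the fact that $\theta$ and $\phi$ are eventually constant.

For a move term, (4) shows that any set of at most $3W^{10}$ vectors $X_a/\sigma_K$ has Gram matrix at most $2I$. Since $\|x\|\le W^3$, at most $2W^{10}$ of the $y_a$ can be nonzero. Hence $\|\nabla^2p_i\|\le4$ and $\|\nabla p_i\|^2\le8p_i$, and the same holds for $p$. So $\theta(64p_i)$ and $\theta(64p)$ have gradient and Hessian $O(1)$. Furthermore,
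$$\langle x',Y(\bar\omega_i)\rangle=\langle x',\mu'\rangle+\sigma_0\sum_b\psi_b(\bar\omega_i)\langle x',\xi'_b\rangle.\tag{8}$$
Where $p_i\ge1/128$, the sum has gradient and Hessian $W^{O(1)}$, with an exponent independent of $C_2$. Choose $C_2$ so that $\sigma_0\le1$ and the last term of (8) has gradient and Hessian at most $W^{-2}$. A move term then has value, gradient and Hessian $O(1)$.

Finally, $\|\nabla\Theta_e\|=O(V^{-1/2})$ and $\|\nabla^2\Theta_e\|=O(1/V)$. Each layer occurs in $O(1)$ terms of $P_i$. For a vector $v$, let $v^g$ be its part in the layers of the group $g$ containing $i$. We obtain
$$0\le P_i\le O(EJK),\qquad \|\nabla P_i\|=O(\sqrt{EJK}),\qquad \|\nabla^2P_i\,v\|=O\big(\|v^g\|+\|v\|/\sqrt V\big).$$

The scaling by $\sqrt V$ multiplies the Hessian by $V$. The curvature of $\operatorname{cl}$ contributes $O(1)$, because $\sqrt V\|\nabla P_i\|\le W/2$. Averaging over the groups gives
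$$\frac1N\sum_i\|\nabla^2f_i\,v\|^2=O(V)\|v\|^2.$$
This proves the bounds on $L_0$ and $\Delta_0$, and individual smoothness when $V=1$.

### A.3 What an evaluation reveals

We simulate the algorithm while maintaining sets of marked nodes. Marking a node marks its state and reveals its atoms in all $K+1$ layers of its level.

To answer an evaluation of $f_i$, keep only previously marked nodes in the definitions of $A,B,p,p_i$ and $\bar\omega_i$. Then mark new nodes as follows.

- For each move term with $p_i>0$, mark the nodes whose $\psi_b$ does not vanish identically near $\bar\omega_i$.
- For each start term whose initial state is marked and has $i\in H(\omega_0)$, do the same at $\omega_0\cdot i$.

If the initial state is not marked, the restricted $\Theta_e$ is identically zero. The germ of the restricted loss is therefore determined by the revealed atoms, and we return that germ. These markings obey the rules of Section 4.2. Each level of each game receives at most $Q(q+1)\le W^2$ of them.

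Call $\mathbf x$ *typical* if, in each layer $x$ with parameter $\sigma$ and currently marked set $S$,
$$|\langle x,\xi_b\rangle|<\gamma\quad(b\notin S),\qquad \Big|\Big\langle x,\ \sigma\mu-\sum_{a\in S}\xi_a\Big\rangle\Big|<\gamma.\tag{9}$$

Fix $\pi$, the algorithm's coins, a time, and a candidate value for the marked sets at that time. The event that the sets take this value depends only on the atoms of their nodes. On that event, so does the next query or the output. The Gaussian vectors in (9) are uncorrelated with these atoms, and hence independent of them. Conditionally, each inner product in (9) is a centered Gaussian of variance at most $W^{O(1)}/d$.

For large $C_4$, a union bound over times, layers and nodes now shows that all simulated queries and the output are typical, except with probability $10^{-3}/N!$. Sum over $\pi$ and apply Markov's inequality. This gives a realization of the Gaussian vectors in $\mathcal E$ such that, for every $\pi$, all these points are typical with probability at least $0.99$. Fix this realization.

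The next lemma shows that the simulated and real runs then coincide. Its proof is a primal-dual witness argument, as used for the Lasso in [24].

**Lemma 3.** *Near a typical point, the restricted and true losses agree. At such a point, $y_b=0$ for unmarked $b$. Moreover, if $B<10^{-4}$ in an amplification term, then its $A$ has a maximizer supported on marked nodes.*

**Proof.** Typicality is an open condition, so it suffices to compare values at a typical point. For unmarked $b$,
$$\langle x,X_b\rangle/\sigma_K\le2W^{-3}+\gamma<W^{-2}.$$
Thus $y_b=0$, and the move and start terms agree.

For $A$ and $B$, take a maximizer $\lambda$ of the restricted problem. We check (7) at the unmarked nodes. The symbols $\approx$ and $\lesssim$ allow an additive error of $\gamma W^{O(1)}$, whose exponent does not depend on $C_3$.

If $S$ is empty, then $\lambda=0$. By (9), all inner products in (7) are $\approx0$, so (7) holds.

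Otherwise let $m=\#S$. By (6), $|\lambda|\le W^3$. On $\mathcal E$, each marked atom has inner product $\approx0$ with the vectors in (9). The same is therefore true of the residual $\rho=\pm x-X\lambda$ in each layer involved. Writing $u=\langle\rho,\mu\rangle$, we get
$$\langle\rho,X_b\rangle\approx u\quad(b\notin S),\qquad \frac1m\sum_{a\in S}\langle\rho,X_a\rangle\approx\Big(1+\frac{\sigma^2}m\Big)u.\tag{10}$$

*The function $B$.* Averaging (7) over $S$ and using (10) gives $\langle\rho,X_b\rangle\lesssim\vartheta/(1+\sigma^2/m)$ for $b\notin S$. Since $\vartheta\ge1/32$ and $\sigma^2/m\ge W^{-O(1)}$, this is less than $\vartheta$ for large $C_3$. So the restricted and true values of $B$ agree.

*The function $A$.* Let $u,u'$ be the quantities for its two layers. Since $\sigma'=2\sigma$, averaging (7) over $S$ gives
$$u+u'+\frac{\sigma^2}m(u+4u')\lesssim\vartheta.$$
If no unmarked node violates (7), the restricted maximizer is a true maximizer. Suppose one does. Then $\vartheta\lesssim u+u'$, so $u+4u'\lesssim0$ and $3u'\lesssim-\vartheta$. Consequently,
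$$\langle x',\mu'\rangle\approx u'+|\lambda|\lesssim-\vartheta/3+|\lambda|=-1/12.$$

Now test the true $B$ with a vector $\nu$ of total mass $t$, spread evenly over $W^{12}$ unmarked nodes. By (9) and (4), $\langle-x',X'\nu\rangle\ge t/16$ and $\|X'\nu\|^2\le3t^2$. Hence
$$B\ge\max_{t\ge0}\,(t/16-6t^2)=1/6144>10^{-4}.$$
In this case the restricted and true amplification terms are both zero. ∎

### A.4 A stationary point completes every stage

Suppose the output is typical and $\|\nabla\hat f(w)\|\le\epsilon_0$. The gradient bound in Section A.2 gives $\|w\|\le W+1$, so $\operatorname{cl}$ is the identity near $w$. With $\bar P=\frac1n\sum_iP_i$, we have
$$\|\mathbf x-\nabla\bar P(\mathbf x)\|^2\le V\epsilon_0^2.$$
Call a group *good* if the part of this difference in its layers, over all stages, has norm at most $2\epsilon_0$. At least $3V/4$ groups are good.

**The iterate is close to the cones.** Expand $\nabla\bar P$ by the product and chain rules. By (8), differentiation through the $\bar\omega_i$ contributes total norm at most $\epsilon_0$ in each group.

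Every other contribution lies in the cone of its layer. Indeed, $\nabla A$, $-\nabla B$, $\nabla p$, $\nabla p_i$ and $Y$ lie in the cones, and they occur with nonnegative coefficients. Let $\bar{\mathbf x}$ be the sum of these contributions. On a good group, $\mathbf x$ and $\bar{\mathbf x}$ differ by at most $3\epsilon_0$.

Inner products within a cone are nonnegative, so in a good group
$$B\le\|x'-\bar x'\|^2\le9\epsilon_0^2.$$
Every factor $1-\theta(2\cdot10^4B)$ is thus locally equal to one. By (6), each amplification term then has gradient norm at most 100. The layers of a good group are therefore bounded by an absolute constant that does not depend on $A_*$. Using (6) again, fix $A_*$ so large that $A<A_*$ on them.

**Every layer is active.** Take a game of a good group in a stage with $\Theta_e=1$. We show by induction that every layer has $\|\bar x\|\ge1$. Since inner products within the cone are nonnegative, it suffices to find one contribution of norm at least one.

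First suppose $\|\bar x\|\ge1$ and the next layer belongs to the same level. Write $\bar x=X\lambda_0$ and test $A(\bar x,\bar x')$ with $\lambda=t\lambda_0/\|\bar x\|$. By (5), its value is at least $\max_t(t-10t^2)=1/40$. Since $\sqrt A$ is 1-Lipschitz, $A(x,x')\ge1/50$. At a maximizer, (5) and (6) give $A\le6\|X'\lambda\|^2$. So the contribution to $\bar x'$ has norm
$$\frac{100\,\|X'\lambda\|}{\sqrt{1+A}}\ge100\sqrt{\frac{A}{6(1+A)}}>1.$$

Next suppose $\|\bar x\|\ge1$ in the last layer of a level. By Lemma 3, $\bar x=X\lambda$ with $\lambda\ge0$ supported on at most $W^2$ marked nodes. Then (4) gives
$$\sigma_K\|\lambda\|_2\ge0.9,\qquad \langle\bar x,X_a\rangle/\sigma_K\ge\sigma_K\lambda_a.$$
Hence $\sqrt{p(\bar x)}\ge0.9-1/W$. Since $\sqrt p$ is $\sqrt2$-Lipschitz,
$$p(x)\ge1/2.\tag{11}$$
If the level is below $J$, Lemma 1 shows that the average of $p_i$ over the group is at least $p/8$. Since $p_i\le p$, at least $n/16$ examples have $p_i\ge p/16\ge1/32$, and so $\theta(64p_i)=1$.

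Finally consider the first layer $x'$ of a level. For at least $n/16$ examples, the coefficient of $\beta$ in the incoming term equals 100. For level 1 this follows from $\Theta_e=1$ and Lemma 1, and for later levels it was just shown. If $\|\bar x'\|<1$, then $|\langle x',Y\rangle|\le2$, so $\beta$ has slope one. These examples then contribute a vector $X'\lambda$ with $|\lambda|\ge100/16$. By (4) its norm exceeds one, a contradiction. This completes the induction.

**Completion.** By (11), $\Theta_e=1$ implies $p^{e,g}\ge1/2$ for every good group, and hence $\Theta_{e+1}=1$. Starting from $\Theta_1=1$, we obtain $p^{E,g}\ge1/2$ for at least $3V/4$ groups. By Lemma 3, each of these games has a marked node of level $J$. So stage $E$ is complete and the sequence of evaluations is winning. This proves Lemma 2. ∎
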